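# A Short Proof of the Regret Bound for Online Gradient Descent on Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonhoff and Müller showed that a gradient-based controller for linear systems with unknown, time-varying tracking costs has regret at most linear in the squared variation of the minimizers. This note gives a short proof of their theorem. We calculate modulo signals whose energy is bounded by a multiple of that variation. The closed loop then reduces to two linear relations, and no separate estimate of the prediction error is needed. The argument also admits a wider range of step sizes and removes the restriction on the condition number of the input cost. A scalar example shows that the remaining stability threshold cannot be raised.

## 1. Introduction

In online convex optimization (OCO), an action must be taken before the convex function that determines its cost is known (Zinkevich, 2003). Performance is measured by regret, the cost accumulated in excess of a benchmark chosen in hindsight. For smooth and strongly convex costs, online gradient descent (OGD) has a particularly simple analysis. Each step contracts the distance to the last minimizer, so the accumulated error is controlled by the distance that the minimizers travel (Mokhtari et al., 2016). Bounds in terms of the sum of their squared increments go back to Zhang et al. (2017).

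When the action is the input of a dynamical system, the state cannot be moved freely in one step. Controllers with regret guarantees for this situation are given, for example, by Agarwal et al. (2019) and Li et al. (2019). Nonhoff and Müller (2020) apply OGD to a prediction of the state $\mu$ steps ahead and spread each correction over $\mu$ inputs. To prove their regret bound, they expand the closed loop over $\mu$ steps and split the tracking error into three parts: the gap between actual and predicted state, the gap between prediction and setpoint, and the drift of the setpoint. Each part is then estimated by repeated use of Jensen's inequality.

The same splitting underlies their later analyses of constrained and data-driven controllers (Nonhoff and Müller, 2021a, 2021b, 2022). These works use Lipschitz continuous costs and unsquared path length, which permits milder step size conditions. Remark 1 of the 2022 paper notes that avoiding Lipschitz continuity through Jensen's inequality requires extra assumptions on step sizes and condition numbers. Path length bounds for other controllers appear in Karapetyan et al. (2023) and Nonhoff et al. (2026). We know of no second proof of the original theorem.

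In this note, we prove that theorem without the closed-loop expansion and without the splitting. We identify two signals whenever the energy of their difference is at most a constant times the squared variation of the minimizers. Under this identification, the setpoints are constant and the input iteration is exact. What remains is one relation for the state and one for the prediction. Combining them shows that the prediction equals the setpoint and that the corrections vanish. The same two relations then show that the state equals the setpoint.

Several ingredients are borrowed. The contraction of the prediction, the matrix identity behind it, and the comparison with the pointwise minimizers come from Nonhoff and Müller (2020). The condition $\|A\|\kappa_x<1$ below and our bound on the length of a gradient step appear, for a different algorithm, in Nonhoff and Müller (2021a). Combining a state with pending inputs to obtain a delay-free recursion is the idea of Artstein (1982). Our only lemma is the standard small-gain argument (Desoer and Vidyasagar, 1975).

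Section 2 recalls the problem and the controller, and Section 3 states the theorem. Section 4 examines the step size conditions in an example, and Section 5 closes the note. The appendix contains the complete proof.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The $\ell_2$ norm of a sequence $(a_t)_{t\ge1}$ is $(\sum_{t\ge1}\|a_t\|^2)^{1/2}$. The $k\times k$ identity matrix is $I_k$.

## 2. Setting and Algorithm

### 2.1 Problem setup

The setting is that of Nonhoff and Müller (2020). Starting from a given $x_0$, the state $x_t\in\mathbb R^n$ is driven by inputs $u_t\in\mathbb R^m$ according to
$$x_t=Ax_{t-1}+Bu_t. \tag{1}$$
The cost function $L_t$ is disclosed after $u_t$ has been applied. The regret over $T$ stages is
$$\mathcal R=\sum_{t=1}^T\big(L_t(x_t,u_t)-L_t(x_t^*,u_t^*)\big),$$
where $(x_t^*,u_t^*)$ is the trajectory of (1) from $x_0$ with the least total cost.

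For $0<\alpha\le l$, a differentiable function $f$ is $\alpha$-strongly convex and $l$-smooth if, for all $x,y$,
$$\tfrac\alpha2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac l2\|y-x\|^2 .$$

**Assumption 1.** For $0\le t\le T$, we have $L_t(x,u)=f_t^x(x)+f_t^u(u)$. Here $f_t^x$ is $\alpha_x$-strongly convex and $l_x$-smooth, and $f_t^u$ is $\alpha_u$-strongly convex and $l_u$-smooth.

Let $\theta_t$ and $\eta_t$ be the minimizers of $f_t^x$ and $f_t^u$.

**Assumption 2.** For $1\le t\le T$, the minimizers form a steady state: $\theta_t=A\theta_t+B\eta_t$.

**Assumption 3.** The pair $(A,B)$ has controllability index $\mu$, so that $S_c=(B\ \ AB\ \cdots\ A^{\mu-1}B)$ has rank $n$.

### 2.2 Online gradient descent for linear systems

Let $G=\sum_{i=0}^{\mu-1}A^iB$, and let $S_c^+=S_c^\top(S_cS_c^\top)^{-1}$, which is a right inverse of $S_c$. Define
$$W=\begin{pmatrix}0&0\\ I_{(\mu-1)m}&0\end{pmatrix}\in\mathbb R^{\mu m\times\mu m},\qquad e=\begin{pmatrix}0&I_m\end{pmatrix}\in\mathbb R^{m\times\mu m}.$$
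For $\mu=1$, this means $W=0$ and $e=I_m$.

**Algorithm 1** (Nonhoff and Müller, 2020). Choose step sizes $\gamma_v,\gamma_x\ge0$ and an initial input $v_0$, and put $g_t=0$ for $t\le0$. For $t\ge1$, compute
$$v_t=v_{t-1}-\gamma_v\nabla f_{t-1}^u(v_{t-1}), \tag{2}$$
$$\hat x_{t+\mu-1}=A^\mu x_{t-1}+Gv_t+S_c\sum_{i=1}^{\mu-1}W^ig_{t-i}, \tag{3}$$
$$g_t=-\gamma_xS_c^+\nabla f_{t-1}^x(\hat x_{t+\mu-1}), \tag{4}$$
$$u_t=v_t+e\sum_{i=0}^{\mu-1}W^ig_{t-i}. \tag{5}$$

The function $L_0$ serves only to start the iteration. As in the original paper, its minimizers are chosen as
$$\eta_0=v_0,\qquad \theta_0=\hat x_\mu=A^\mu x_0+Gv_0. \tag{6}$$
This pair need not be a steady state.

## 3. Theoretical Analysis

Put $\kappa_v=1-\alpha_u\gamma_v$ and $\kappa_x=1-\alpha_x\gamma_x$, and measure the variation of the minimizers by
$$\Theta_T=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|^2,\qquad H_T=\sum_{t=1}^T\|\eta_t-\eta_{t-1}\|^2 .$$

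**Theorem 4.** *Suppose that Assumptions 1–3 hold and that*
$$0<\gamma_v\le\frac2{l_u+\alpha_u},\qquad 0\le\gamma_x\le\frac2{l_x+\alpha_x},\qquad \|A\|\kappa_x<1. \tag{7}$$
*Then there are constants $\Lambda_\theta,\Lambda_\eta>0$, depending only on $A,B,\mu,\kappa_v,\kappa_x,l_x,l_u$, such that for every $T\ge1$ Algorithm 1 satisfies*
$$\mathcal R\le C_\mu+\Lambda_\theta\Theta_T+\Lambda_\eta H_T,\qquad C_\mu=\frac{l_x}2\sum_{t=1}^{\mu-1}\|x_t-\theta_t\|^2 .$$
*Terms of $C_\mu$ with $t>T$ may be omitted.*

The appendix proves the theorem and lists explicit constants.

Theorem 4 contains the main result, Theorem 5, of Nonhoff and Müller (2020). That result has the same conclusion and the same upper bounds on the step sizes. Its lower bounds are
$$\gamma_v>\frac{2-\sqrt2}{2\alpha_u},\qquad \gamma_x>\frac{2\|A\|-1}{2\|A\|\alpha_x}.$$
They say that $\kappa_v<1/\sqrt2$ and $\|A\|\kappa_x<1/2$, so (7) holds. Nonnegativity of the step size $\gamma_x$ is implicit in that paper, and Section 4 shows that it cannot be dropped.

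The original theorem also assumes $\alpha_u>\frac{2-\sqrt2}{2+\sqrt2}\,l_u$ and $2\|A\|(l_x-\alpha_x)<l_x+\alpha_x$. By comparison, (7) can be met whenever $\|A\|(l_x-\alpha_x)<l_x+\alpha_x$, for any ratio $l_u/\alpha_u$.

The two consequences drawn in the original paper carry over to this wider range.

**Corollary 5.** *Under the hypotheses of Theorem 4, suppose that the sequences $(\theta_t)$ and $(\eta_t)$ are bounded and that the path length*
$$P_T=\sum_{t=1}^T\big(\|\theta_t-\theta_{t-1}\|+\|\eta_t-\eta_{t-1}\|\big)$$
*is $o(T)$. Then $\limsup_{T\to\infty}\mathcal R/T\le0$.*

*Proof.* If $d$ bounds the norms of all increments, then $\Theta_T+H_T\le dP_T$. The term $C_\mu$ does not depend on $T$. ∎

**Remark 6.** If the minimizers are eventually constant, then $\Theta_T+H_T$ is bounded in $T$. By (A.6) below, the state and input errors are then square summable, so $(x_t,u_t)$ converges to the final minimizer.

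## 4. Example

Take $n=m=\mu=1$, $A=a$, $B=1$, $x_0=1$, $v_0=0$, and $\gamma_v=\alpha_u=l_u=1$. For $t\ge1$, let $L_t(x,u)=\frac q2x^2+\frac12u^2$ with $q>0$. Then $C_\mu=H_T=0$ and $\Theta_T=a^2$, so the bound of Theorem 4 does not grow with $T$.

Algorithm 1 gives $x_1=a$ and $x_t=a(1-q\gamma_x)x_{t-1}$ for $t\ge2$. The input sequence $(-a,0,0,\dots)$ has total cost $a^2/2$. Hence, if $a(1-q\gamma_x)=1$, then
$$\mathcal R\ge(qT-1)a^2/2\to\infty .$$

This happens for $a=2$, $q=\alpha_x=l_x=1$, and $\gamma_x=1/2$, where $\|A\|\kappa_x=1$. The last inequality in (7) therefore cannot be made non-strict.

It also happens for $a=1/4$, $\alpha_x=1$, $q=l_x=6$, and $\gamma_x=-1/2$. These values satisfy the inequalities printed in the original theorem, whose lower bound on $\gamma_x$ equals $-1$ here. Step sizes must therefore be understood as nonnegative in that theorem too.

## 5. Conclusion

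The regret bound of Nonhoff and Müller follows from two uses of the contraction of a gradient step and one identity for the controllability matrix. Discarding signals of small energy as soon as they appear removes the separate estimates of input increments, prediction error, and setpoint drift. Squaring only in the last step removes the additional step size restrictions. It would be natural to try the same calculation on the constrained and data-driven versions of the controller.

## References

Agarwal, N., Bullins, B., Hazan, E., Kakade, S., and Singh, K. (2019). Online control with adversarial disturbances. In *Proc. 36th International Conference on Machine Learning*, 111–119.

Artstein, Z. (1982). Linear systems with delayed controls: A reduction. *IEEE Transactions on Automatic Control*, 27(4), 869–879.

Desoer, C.A. and Vidyasagar, M. (1975). *Feedback Systems: Input-Output Properties*. Academic Press.

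Karapetyan, A., Bolliger, D., Tsiamis, A., Balta, E.C., and Lygeros, J. (2023). Online linear quadratic tracking with regret guarantees. arXiv:2303.10260.

Li, Y., Chen, X., and Li, N. (2019). Online optimal control with linear dynamics and predictions: Algorithms and regret analysis. In *Advances in Neural Information Processing Systems 32*. arXiv:1906.11378.

Mokhtari, A., Shahrampour, S., Jadbabaie, A., and Ribeiro, A. (2016). Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *Proc. 55th IEEE Conference on Decision and Control*, 7195–7201.

Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer, 2nd edition.

Nonhoff, M., Al Torshan, M.T., and Müller, M.A. (2026). Robust control of constrained linear systems using online convex optimization and a reference governor. arXiv:2601.23160.

Nonhoff, M. and Müller, M.A. (2020). Online gradient descent for linear dynamical systems. In *Proc. 21st IFAC World Congress*. arXiv:1912.09311.

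Nonhoff, M. and Müller, M.A. (2021a). An online convex optimization algorithm for controlling linear systems with state and input constraints. In *Proc. American Control Conference*. arXiv:2005.11308.

Nonhoff, M. and Müller, M.A. (2021b). Data-driven online convex optimization for control of dynamical systems. In *Proc. 60th IEEE Conference on Decision and Control*. arXiv:2103.09127.

Nonhoff, M. and Müller, M.A. (2022). Online convex optimization for data-driven control of dynamical systems. arXiv:2204.13680.

Zhang, L., Yang, T., Yi, J., Jin, R., and Zhou, Z.-H. (2017). Improved dynamic regret for non-degenerate functions. In *Advances in Neural Information Processing Systems 30*. arXiv:1608.03933.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proc. 20th International Conference on Machine Learning*, 928–936.

## Appendix A. Proof of Theorem 4

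Like the original proof, we use the textbook contraction of a gradient step. If $f$ is $\alpha$-strongly convex and $l$-smooth with minimizer $\theta$, and $0\le\gamma\le2/(l+\alpha)$, then
$$\|x-\gamma\nabla f(x)-\theta\|\le(1-\alpha\gamma)\|x-\theta\|\quad\text{for all }x. \tag{A.1}$$
Remark 9 recalls its derivation.

Fix $T$ and let $D=\sqrt{\Theta_T+H_T}$. Set $L_t=L_T$ for $t>T$ and let the algorithm run forever. This changes nothing up to time $T$ and adds no variation.

For sequences indexed by $t\ge1$, write
$$a_t\approx b_t\qquad\text{if}\qquad\Big(\sum_{t\ge1}\|a_t-b_t\|^2\Big)^{1/2}\le cD$$
with a constant $c$ that depends only on $A,B,\mu,\kappa_v,\kappa_x$. By the triangle inequality in $\ell_2$, such relations may be chained, added, and multiplied by matrices that depend only on these data. Replacing $t$ by $t+1$ also preserves them, since it drops one term of the sum. By the definition of $D$,
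$$\theta_t\approx\theta_{t-1},\qquad\eta_t\approx\eta_{t-1}.$$

**Lemma 7.** *Let $\rho\in\{\kappa_v,\|A\|\kappa_x\}$. If $a_0=0$, $a_t\approx b_t$, and $\|b_t\|\le\rho\|a_{t-1}\|$ for all $t\ge1$, then $a_t\approx0$.*

*Proof.* By the triangle inequality, $s_N=(\sum_{t=1}^N\|a_t\|^2)^{1/2}$ satisfies $s_N\le\rho s_N+cD$. Since $0\le\rho<1$ by (7), we get $s_N\le cD/(1-\rho)$ for every $N$. ∎

*Proof of Theorem 4.* For $t\ge0$, let
$$\xi_t=x_t-\theta_t,\qquad z_t=\hat x_{t+\mu}-\theta_t,\qquad p_t=\sum_{i=0}^{\mu-1}W^ig_{t-i}.$$
Then $z_0=0$ by (6). Also $p_0=0$, and $p_t=Wp_{t-1}+g_t$ because $W^\mu=0$.

*Step 1: two linear relations.* By (2) and (A.1), $\|v_t-\eta_{t-1}\|\le\kappa_v\|v_{t-1}-\eta_{t-1}\|$. Since $v_0=\eta_0$, Lemma 7 with $a_t=v_t-\eta_t$ and $b_t=v_t-\eta_{t-1}$ gives $v_t\approx\eta_t$.

For $t\ge1$, Assumption 2 yields $\theta_t=A\theta_t+B\eta_t=A^\mu\theta_t+G\eta_t$. Subtracting this from (1) and (3), and using (5), we obtain
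$$\begin{aligned}
x_t-\theta_t&=A(x_{t-1}-\theta_t)+B(v_t-\eta_t)+Be\,p_t,\\
\hat x_{t+\mu-1}-\theta_t&=A^\mu(x_{t-1}-\theta_t)+G(v_t-\eta_t)+S_cWp_{t-1}.
\end{aligned}$$
As $v_t\approx\eta_t$ and $\theta_t\approx\theta_{t-1}$, these equations reduce to
$$\xi_t\approx A\xi_{t-1}+Be\,p_t, \tag{A.2}$$
$$z_{t-1}\approx A^\mu\xi_{t-1}+S_cWp_{t-1}. \tag{A.3}$$

*Step 2: the corrections are small.* We have $A^\mu Be+S_cW=AS_c$, since both sides equal $(AB\ \cdots\ A^\mu B)$. Apply (A.3) at time $t+1$, then (A.2) with this identity, and finally (A.3) with $p_t=Wp_{t-1}+g_t$:
$$z_t\approx A^\mu\xi_t+S_cWp_t\approx A\big(A^\mu\xi_{t-1}+S_cp_t\big)\approx A(z_{t-1}+S_cg_t). \tag{A.4}$$
By (4), $S_cg_t=-\gamma_x\nabla f^x_{t-1}(\hat x_{t+\mu-1})$, so (A.1) gives
$$\|z_{t-1}+S_cg_t\|\le\kappa_x\|z_{t-1}\|. \tag{A.5}$$
Lemma 7 with $\rho=\|A\|\kappa_x$ now shows that $z_t\approx0$. Since $z_0=0$, also $z_{t-1}\approx0$.

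Next, (A.5) implies $\|S_cg_t\|\le2\|z_{t-1}\|$, and (4) implies $g_t=S_c^+S_cg_t$. Hence $g_t\approx0$. Because $g_t=0$ for $t\le0$, delaying this sequence does not change its $\ell_2$ norm. Thus $p_t\approx0$ and $p_{t-1}\approx0$.

*Step 3: the tracking errors are small.* By Step 2, relations (A.2) and (A.3) become $\xi_t\approx A\xi_{t-1}$ and $A^\mu\xi_{t-1}\approx0$. Therefore
$$\xi_{t+\mu-1}\approx A\xi_{t+\mu-2}\approx\dots\approx A^\mu\xi_{t-1}\approx0,\qquad u_t=v_t+e\,p_t\approx\eta_t .$$
In other words, there are $c_x,c_u>0$, depending only on $A,B,\mu,\kappa_v,\kappa_x$, with
$$\sum_{t\ge\mu}\|x_t-\theta_t\|^2\le c_x^2D^2,\qquad\sum_{t\ge1}\|u_t-\eta_t\|^2\le c_u^2D^2. \tag{A.6}$$
Finally, $(\theta_t,\eta_t)$ minimizes $L_t$, so smoothness and (A.6) give
$$\mathcal R\le\sum_{t=1}^T\Big(\frac{l_x}2\|x_t-\theta_t\|^2+\frac{l_u}2\|u_t-\eta_t\|^2\Big)\le C_\mu+\frac{l_xc_x^2+l_uc_u^2}2\,(\Theta_T+H_T).$$
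This is the claim, with $\Lambda_\theta=\Lambda_\eta=(l_xc_x^2+l_uc_u^2)/2$. ∎

**Remark 8** (explicit constants). The theorem asserts only that the constants exist, but values can be read off from the steps above, using $\|W\|\le1$ and $\|e\|=1$.

| Relation | Admissible constant |
|---|---|
| $v_t\approx\eta_t$ | $c_v=1/(1-\kappa_v)$ |
| (A.2) | $c_1=\lVert A\rVert+\lVert B\rVert c_v$ |
| (A.3) | $c_2=\lVert I_n-A^\mu\rVert+\lVert G\rVert c_v$ |
| $z_t\approx0$ | $c_z=\big(\lVert A^\mu\rVert c_1+(1+\lVert A\rVert)c_2\big)/(1-\lVert A\rVert\kappa_x)$ |
| $p_t\approx0$ | $c_p=2\mu\lVert S_c^+\rVert c_z$ |
| $u_t\approx\eta_t$ | $c_u=c_v+c_p$ |
| $\xi_{t+\mu-1}\approx0$ | $c_x=c_z+c_2+\lVert S_c\rVert c_p+(c_1+\lVert B\rVert c_p)\sum_{i=0}^{\mu-1}\lVert A^i\rVert$ |

**Remark 9** (derivation of (A.1)). A convex, $\lambda$-smooth function $h$ satisfies
$$\|\nabla h(x)-\nabla h(y)\|^2\le\lambda\langle\nabla h(x)-\nabla h(y),x-y\rangle$$
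(Nesterov, 2018, Theorem 2.1.5). Take $h=f-\frac\alpha2\|\cdot-\theta\|^2$, $\lambda=l-\alpha$, and $y=\theta$, so that $\nabla h(y)=0$. With $d=x-\theta$ and $r=\nabla h(x)$, we get $\|r\|^2\le(l-\alpha)\langle r,d\rangle$, and $\langle r,d\rangle\ge0$ by convexity. Put $\kappa=1-\alpha\gamma\ge0$. The vector on the left of (A.1) is $\kappa d-\gamma r$, and
$$\|\kappa d-\gamma r\|^2\le\kappa^2\|d\|^2-\gamma\big(2-\gamma(l+\alpha)\big)\langle r,d\rangle\le\kappa^2\|d\|^2 .$$
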